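\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{theoremdup}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Js}{\mathcal{J}_{small}}
\newcommand{\Gs}{\Gamma_{small}}
\DeclareMathOperator{\cl}{cl}
\title{\normalsize\bf An almost-linear time 5.16-approximation algorithm for the restricted Santa Claus problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the restricted Santa Claus problem every job has one size and may be placed on a given subset of the machines. The aim is to maximise the smallest total size received by a machine. Anil Kumar and Narayanaswamy presented a polynomial time 12-approximation algorithm based on linear and semi-definite programming. The best published ratio is $4+\varepsilon$. It is attained by local search algorithms whose running time is a polynomial of degree growing with $1/\varepsilon$.

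We give a deterministic $5.16$-approximation algorithm that runs in time $N^{1+o(1)}$ when the sizes are polynomially bounded integers. Here $N$ is the total number of machines, jobs and admissible machine--job pairs. This improves the 12-approximation in both ratio and running time. Compared with the $(4+\varepsilon)$-approximations, the improvement is in running time only. We solve a compact linear program approximately with polylogarithmically many maximum flows. We then round it by a process in which machines buy bundles of small jobs at falling prices. A potential function drops by a constant factor in each round, so logarithmically many rounds serve all the machines.
\end{abstract}

\section{Introduction}
A basic question in resource allocation is how to divide indivisible resources so that the worst-off recipient does as well as possible. Bansal and Sviridenko \cite{BS} named this the Santa Claus problem. We study its restricted case, given in Figure \ref{fig:problem}. We write $OPT$ for the optimum value and $N=m+n+\sum_i|\Gamma(i)|$ for the size of the instance.

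\begin{figure}[H]
\fbox{\begin{minipage}{0.97\textwidth}
\begin{tabular}{lp{13cm}}
\textit{Input:} & A set $\M$ of $m$ machines, a set $\J$ of $n$ jobs with sizes $p_j\in\{1,\dots,P\}$, and for each machine $i$ the list $\Gamma(i)\subseteq\J$ of jobs that it accepts.\\
\textit{Output:} & Disjoint sets $A_i\subseteq\Gamma(i)$ that maximise $\min_{i\in\M}\sum_{j\in A_i}p_j$.
\end{tabular}
\end{minipage}}
\caption{The restricted Santa Claus problem}
\label{fig:problem}
\end{figure}

Bez\'akov\'a and Dani \cite{BD} showed that it is $NP$-hard to achieve a ratio below 2. Bansal and Sviridenko \cite{BS} rounded the Configuration LP within a factor $O(\log\log m/\log\log\log m)$. Feige \cite{Feige} used the Lov\'asz Local Lemma to prove that its integrality gap is constant, and Haeupler, Saha and Srinivasan \cite{HSS} made that proof constructive.

Asadpour, Feige and Saberi \cite{AFS} bounded the gap by 4 with an alternating tree search derived from the work of Haxell \cite{Haxell}. That search is not known to stop in polynomial time. Annamalai, Kalaitzis and Svensson \cite{AKS} gave a polynomial time variant with ratio 13. Cheng and Mao \cite{CM} and Davies, Rothvoss and Zhang \cite{DRZ} reached the ratio $4+\varepsilon$ in time $N^{\mathrm{poly}(1/\varepsilon)}$. Anil Kumar and Narayanaswamy \cite{KN} presented a polynomial time 12-approximation algorithm that avoids alternating trees and uses the ellipsoid method and semi-definite programming. Topological arguments have since lowered the bound on the gap to $3.534$ \cite{HS} and then to $3.4$ \cite{BH}, but they do not yield efficient allocation algorithms.

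Less is known about fast algorithms. De Vos \textit{et al.} \cite{dV} obtain the ratio $O(\log N/\log\log N)$ in the distributed CONGEST model. They point out that the local search algorithms with constant ratio rely on polynomially many iterations of augmenting path computations.

\subsection{Our Results}
Let $\rho=5.1507\ldots$ be the real root of $t^3-5t^2-4$.

\begin{theorem}\label{thm:main}
For every rational $\varepsilon\in(0,\frac12]$, the restricted Santa Claus problem with sizes in $\{1,\dots,P\}$ has a deterministic $(\rho+\varepsilon)$-approximation algorithm with running time $N^{1+o(1)}\big(\varepsilon^{-1}\log(2P)\big)^{O(1)}$. In particular, if $P\le N^{O(1)}$, then a $5.16$-approximate allocation can be found in time $N^{1+o(1)}$.
\end{theorem}

The proof has two main ingredients.
\begin{enumerate}
\item We compute an approximate solution of the compact linear program of \cite{DRZ}. The constraints coming from big jobs must be met exactly, so we enforce them with maximum flows. The small jobs are handled by exponential prices, as in Garg and K\"onemann \cite{GK} and Fleischer \cite{Fleischer}. Multiplicative increments, as in Luby and Nisan \cite{LN} and Young \cite{Young}, keep the number of flow computations polylogarithmic.
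\item We round this solution by a falling price process. Each machine spreads a weight over its fractional share of the small jobs, and this defines the prices. A machine that holds a bundle must keep a weight proportional to the price it paid. Buying a cheaper bundle lowers the weight, which in turn lowers the prices. The use of prices recalls auction algorithms \cite{Bertsekas}, but no machine ever outbids another: only free jobs are bought.
\end{enumerate}
We note the following features of the result.
\begin{enumerate}
\item It strengthens the main theorem of \cite{KN} in ratio and in running time. We know of no published constant factor algorithm for the problem that runs in almost-linear time.
\item The factor $N^{o(1)}$ is polylogarithmic except for the cost of the flow computations. Some such cost is unavoidable. With $m=n$ and unit sizes, any algorithm with a finite ratio finds a bipartite perfect matching whenever one exists.
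\item The rounding uses neither alternating trees of bundles nor the Local Lemma, even in its analysis.
\end{enumerate}
Theorem \ref{thm:main} does not improve the ratio $4+\varepsilon$ of \cite{CM,DRZ}. Its gain over those algorithms is the running time.

\subsection{Organisation of the paper}
Section 2 introduces big and small jobs, a matroid on the machines, and the linear program. Section 3.1 outlines the algorithm. Section 3.2 computes the fractional solution, Section 3.3 rounds it, and Section 3.4 proves Theorem \ref{thm:main}. Section 4 concludes.

\section{Preliminaries}
For a vector $a$ and a set $X$ of indices, $a(X)$ denotes $\sum_{k\in X}a_k$. The standard facts on matchings and matroids that we use are in \cite{Schrijver}. We also use the deterministic version of the flow algorithm of Chen \textit{et al.} \cite{CKL}.

\begin{lemma}[van den Brand \textit{et al.} \cite{vdB}]\label{lem:flow}
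In a network with $E$ arcs, whose demands, capacities and costs are integers of absolute value at most $C$, a maximum flow and a minimum cost flow can be computed deterministically in time $E^{1+o(1)}\log^{O(1)}(2C)$.
\end{lemma}

\subsection{Big jobs and Small jobs}
Put $\eta=1/\lceil 200/\varepsilon\rceil$, so that $\eta\le\varepsilon/200\le 1/400$. Let $\alpha$ be the largest multiple of $\eta$ that does not exceed $\rho+\varepsilon$. Note that $\alpha<6$.

Let the positive integer $T$ be a guess for $OPT$. Until Section 3.4, all sizes $p_j$ are multiplied by $\alpha/T$. The statement $OPT\ge T$ then means that some allocation gives every machine size at least $\alpha$, and our goal is to give every machine size at least 1.

A job is \emph{big} if $p_j\ge1$ and \emph{small} otherwise. Let $\Js$ be the set of small jobs and $\Gs(i)=\Gamma(i)\cap\Js$. Let $G$ be the bipartite graph that joins each machine to the big jobs it accepts.

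\subsection{A matroid on the machines}
Let $H$ be a spanning subgraph of $G$. For $A\subseteq\M$, let $N_H(A)$ be the set of neighbours of $A$, and let $\nu(A)$ be the largest number of machines of $A$ that can be matched in $H$. Following \cite{DRZ}, we work with the dual of the transversal matroid of $H$. We call it \emph{the matroid of $H$}. Its rank function is
\begin{equation}\label{eq:rank}
r(Z)=|Z|+\nu(\M\setminus Z)-\nu(\M),
\end{equation}
and we denote its closure operator by $\cl$. A set $S$ is \emph{spanning}, meaning $r(S)=r(\M)$, exactly when all machines outside $S$ can be matched to big jobs. It therefore suffices to serve the machines of one base with small jobs.

\begin{definition}
Let $x\in\mathbb{R}_{\ge0}^{\M}$. The vector $x$ \emph{covers} $H$ if $x(A)+|N_H(A)|\ge|A|$ for all $A\subseteq\M$. A set $Z\subseteq\M$ is \emph{saturated} for $x$ if it minimises $r(Z)-x(Z)$.
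\end{definition}

\begin{lemma}\label{lem:sat}
Let $x\in\mathbb{R}_{\ge0}^{\M}$.
\begin{enumerate}
\item[(a)] $x$ covers $H$ if and only if $x(\M\setminus Z)\ge r(\M)-r(Z)$ for all $Z$, that is, if and only if $\M$ is saturated for $x$.
\item[(b)] A saturated set can be found by one maximum flow computation on $O(N)$ arcs.
\item[(c)] If $Z$ is saturated for $x$ and $Y\supseteq Z$, then $x(Y\setminus Z)\le r(Y)-r(Z)$.
\item[(d)] If $Z$ is saturated for $x$ and $Z'$ is saturated for some $x'\ge x$, then $Z\cup Z'$ is saturated for $x'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $g(A)=x(A)+\nu(A)-|A|$ and $h(A)=x(A)+|N_H(A)|-|A|$. By (\ref{eq:rank}),
\[
r(Z)-x(Z)=r(\M)-x(\M)+g(\M\setminus Z).
\]
Clearly $g\le h$. By the deficiency form of Hall's theorem, every $A$ has a subset $A'$ with $\nu(A)-|A|=|N_H(A')|-|A'|$, and then $h(A')\le g(A)$. So $g$ and $h$ have the same minimum, and every minimiser of $h$ minimises $g$. This proves (a).

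For (b), build a network with an arc of capacity 1 from the source to each machine, an arc of capacity $x_i$ from machine $i$ to the sink, and an arc of capacity 1 from each big job to the sink. Direct the edges of $H$ from machines to jobs, with capacity $m+1$. A minimum cut whose source side contains exactly the machines $A$ has capacity $m+h(A)$, and this $A$ minimises $h$. Hence $\M\setminus A$ is saturated.

Part (c) is immediate from the definition. For (d), submodularity and the minimality of $Z$ give
\[
r(Z\cup Z')-r(Z')\le r(Z)-r(Z\cap Z')\le x(Z\setminus Z')\le x'(Z\setminus Z').\qedhere
\]
\end{proof}

\subsection{The compact LP}
We use the following form of the relaxation of \cite{DRZ}. The variable $x_i$ is the extent to which machine $i$ relies on small jobs. There is a variable $y_{ij}$ for each $j\in\Gs(i)$, and $y_{ij}=0$ for all other pairs.

\begin{definition}
A \emph{fractional solution of value $t$} is a pair $(x,y)$ such that $x\in[0,2]^{\M}$ covers $G$ and
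\[
0\le y_{ij}\le x_i\quad\forall i,j,\qquad
\sum_{j}p_jy_{ij}=t\,x_i\quad\forall i\in\M,\qquad
\sum_{i}y_{ij}\le1\quad\forall j\in\Js .
\]
\end{definition}

\subsection{Reducing the big jobs to a forest}
The next lemma is the cycle elimination step of Bansal and Sviridenko \cite{BS}. We do not go on to split the forest into clusters, so nothing is lost in the ratio.

\begin{lemma}\label{lem:forest}
If $x$ covers $G$, then a spanning subgraph $F$ of $G$ that is a forest and is covered by $x$ can be found with one maximum flow computation and $O(N\log N)$ further operations.
\end{lemma}
\begin{proof}
The network of Lemma \ref{lem:sat} has a flow of value $m$. Its restriction $u$ to the edges of $G$ satisfies $\sum_ju_{ij}\ge1-x_i$ and $\sum_iu_{ij}\le1$. Every subgraph $F$ that contains the support of such a vector $u\ge0$ is covered by $x$, because
\[
|A|-x(A)\le\sum_{i\in A}\sum_ju_{ij}\le|N_F(A)|.
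\]
Insert the edges of the support one at a time into an initially empty forest. When an edge closes a cycle, the cycle is even. Alternately increase and decrease $u$ around it until some edge reaches zero, and delete that edge. This preserves the sum at every vertex. Each insertion needs a constant number of link, cut, path minimum and path update operations, where the two directions of traversing an edge are kept apart. With dynamic trees \cite{ST}, each of these takes $O(\log N)$ amortised time.
\end{proof}

\section{Allocating the small jobs at falling prices}
\subsection{Algorithm Outline}
\begin{enumerate}
\item For a guess $T$, either certify that $OPT<T$ or compute a fractional solution $(x,y)$ of value $t\ge\rho+\varepsilon/2$ (Section \ref{sec:lp}). Binary search finds a successful guess $T\ge OPT$, unless $OPT=0$.
\item Replace $G$ by the forest $F$ of Lemma \ref{lem:forest}.
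\item Start from a base of the matroid of $F$ in which no machine holds any job. Run $O(\varepsilon^{-2}\log(2m))$ rounds of the falling price process. Afterwards every machine of the current base holds small jobs of total size at least 1 (Section \ref{sec:round}).
\item Match the machines outside this base to big jobs.
\end{enumerate}

\subsection{Computing a fractional solution}\label{sec:lp}
In this section $r$ is the rank function of the matroid of $G$. Let $K=\lceil\eta^{-2}\ln(2nP)\rceil$ and $D=m/\eta^2$, and let $\theta_s=\alpha(1+\eta)^s$ for $s\ge0$.

\subsubsection{Phases, stages and passes}
We accumulate vectors $\bar x$ and $\bar y$, both initially zero. The \emph{load} of a small job is $L_j=\sum_i\bar y_{ij}$, and its \emph{unit price} is $\lambda_j=(1+\eta)^{\lceil L_j\rceil}$. The \emph{cost} of machine $i$ is
\[
c_i=\min\Big\{\sum_j\lambda_jp_jq_j \;\Big|\; q\in[0,1]^{\Gs(i)},\ \sum_jp_jq_j=\alpha\Big\},
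\]
with $c_i=\infty$ if no such $q$ exists. A minimiser is found by taking the jobs greedily in order of unit price. Costs never decrease, and they are always at least $\theta_0$.

The procedure runs $K$ \emph{phases}. A phase begins by setting $z_i=\eta/m$ for all $i$ and computing a set $Z$ that is saturated for $z$. It then runs the \emph{stages} $s=1,2,\dots$ until a stage ends with $Z=\M$. Stage $s$ repeats the following \emph{pass} until a pass raises no machine.
\begin{enumerate}
\item Visit the machines $i\notin Z$ one after another. Compute $c_i$ and a minimiser $q$ at the current unit prices. If $c_i\le\theta_s$, then \emph{raise} $i$: put $\Delta=\lfloor\eta Dz_i\rfloor/D$, add $\Delta$ to $z_i$ and to $\bar x_i$, and add $\Delta q_j$ to $\bar y_{ij}$ for all $j$. Loads and unit prices are updated at once.
\item Compute a set $Z'$ that is saturated for the new $z$, and replace $Z$ by $Z\cup Z'$.
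\end{enumerate}
There are two \emph{stopping rules}. The procedure reports $OPT<T$ as soon as a load exceeds $(1+8\eta)K$, or stage $2K$ of some phase ends with $Z\ne\M$.

By Lemma \ref{lem:sat}(d), the set $Z$ is saturated for $z$ between any two passes. By Lemma \ref{lem:sat}(c), a machine has $z_i\le1$ just before it is raised. Also $Dz_i$ is always an integer that is at least $1/\eta$. Hence
\begin{equation}\label{eq:step}
\eta z_i/2\le\Delta\le\eta z_i\le\eta .
\end{equation}
In particular, each machine is raised $O(\eta^{-1}\log(m/\eta))$ times in a phase.

\begin{lemma}\label{lem:passes}
The procedure makes $O(K^2\eta^{-1}\log(m/\eta))$ passes.
\end{lemma}
\begin{proof}
Within a stage the threshold is fixed, while $Z$ and the costs only grow. So a machine that is raised in some pass was raised in all earlier passes of that stage. A stage therefore has $O(\eta^{-1}\log(m/\eta))$ passes. There are at most $2K^2$ stages in all.
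\end{proof}

\subsubsection{Bounding the loads}
\begin{lemma}\label{lem:loads}
If $OPT\ge T$, then neither stopping rule is applied.
\end{lemma}
\begin{proof}
We analyse the run with both rules switched off and show that their conditions never hold. Let $S^*$ be the set of machines that get no big job in an optimal allocation. This set is spanning, and its machines receive disjoint sets of small jobs, each of size at least $\alpha$. Thus at all times
\begin{equation}\label{eq:opt}
\sum_{i\in S^*}c_i\le\sum_{j\in\Js}\lambda_jp_j .
\end{equation}

Suppose that stage $s$ ends at a time when all finite costs are at most $\theta_s$. Then $S^*\subseteq Z$, so $r(Z)=r(\M)$. Lemma \ref{lem:sat}(c) gives $z(\M\setminus Z)\le0$, and so $Z=\M$. Since a phase has boundedly many raises, its finite costs are bounded. Therefore every phase ends.

Fix a phase. Let $Z_0$ be the initial set $Z$, let $Z_s$ be the set at the end of stage $s$, and put $d_s=r(\M)-r(Z_s)$. Suppose that a pass enlarges $Z$ to $Y$. Before the pass we have $z(Y\setminus Z)\le r(Y)-r(Z)$. The pass multiplies $z(Y\setminus Z)$ by at most $1+\eta$, and these machines are not raised again in the phase. Summing over the passes of stage $s$, the final vector $z$ satisfies
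\[
z(Z_s\setminus Z_{s-1})\le(1+\eta)(d_{s-1}-d_s).
\]
Let $Q$ be the sum of $\Delta c_i$ over all raises in the phase, with $c_i$ taken at the time of the raise. The machines of $Z_s\setminus Z_{s-1}$ are raised only at cost at most $\theta_s=(1+\eta)\theta_{s-1}$, and those of $Z_0$ are not raised at all. With the convention $\theta_{-1}=0$, we get
\[
Q\le(1+\eta)^2\sum_{s\ge1}\theta_{s-1}(d_{s-1}-d_s)=(1+\eta)^2\sum_{s\ge0}(\theta_s-\theta_{s-1})\,d_s .
\]
Since $S^*$ is spanning, at least $d_s$ of its machines lie outside $Z_s$. Each of them has cost at least $\theta_s$ at the end of the phase. Hence $Q\le(1+\eta)^2\sum_{i\in S^*}c_i$, with the costs taken at the end of the phase.

Now let $\Psi=\sum_{j\in\Js}p_j(1+\eta)^{L_j}$. For $a\in[0,1]$ we have $(1+\eta)^a\le1+\eta a$, so a raise increases $\Psi$ by at most $\eta\Delta c_i$. The right side of (\ref{eq:opt}) is at most $(1+\eta)\Psi$. Thus over one phase
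\[
\Psi_{end}-\Psi_{start}\le\eta Q\le\eta(1+\eta)^3\,\Psi_{end}.
\]
As $\eta\le1/400$, we have $1/(1-\eta(1+\eta)^3)\le\exp(\eta(1+\eta)^5)$, and a phase multiplies $\Psi$ by at most this factor. The initial value of $\Psi$ is at most $nP\,p_j$ for every small job $j$. So at all times
\[
L_j\ln(1+\eta)\le\ln(nP)+K\eta(1+\eta)^5\le K\eta\big(\eta+(1+\eta)^5\big)\le K\eta(1+\eta)^6 .
\]
Since $\ln(1+\eta)\ge\eta/(1+\eta)$, this gives $L_j\le(1+\eta)^7K\le(1+8\eta)K$. The first rule is therefore never applied. It follows that all unit prices are at most $(1+\eta)^{2K}$, so all finite costs are at most $\theta_{2K}$. By the second paragraph of this proof, the second rule is never applied either.
\end{proof}

\begin{lemma}\label{lem:lp}
The procedure either correctly reports $OPT<T$, or yields a fractional solution of value $t$ with $\rho+\varepsilon/2\le t<6$.
\end{lemma}
\begin{proof}
A report is correct by Lemma \ref{lem:loads}. If all $K$ phases are completed, put
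\[
x=\frac{\bar x}{(1-\eta)K},\qquad y=\frac{\bar y}{(1+8\eta)K},\qquad t=\alpha\,\frac{1-\eta}{1+8\eta}.
\]
We have $\bar y_{ij}\le\bar x_i$, $\sum_jp_j\bar y_{ij}=\alpha\bar x_i$ and $L_j\le(1+8\eta)K$. These give the three constraints on $y$. A phase adds at most $1+\eta$ to $\bar x_i$, so $x_i\le2$.

To see that $x$ covers $G$, consider a set $A$ for which the integer $d=|A|-|N_G(A)|$ is positive. Each phase ends with $\M$ saturated for $z$, so $z(A)\ge d$ by Lemma \ref{lem:sat}(a). The initial vector $z$ accounts for at most $\eta$ of this. The phase thus adds at least $d-\eta\ge(1-\eta)d$ to $\bar x(A)$, and so $x(A)\ge d$.

Finally, $6>t\ge\alpha(1-9\eta)\ge\rho+\varepsilon-55\eta\ge\rho+\varepsilon/2$.
\end{proof}

\subsection{Rounding the fractional solution}\label{sec:round}
Fix $(x,y)$ and $t$ as in Lemma \ref{lem:lp}, and a forest $F$ covered by $x$. From now on, $r$ and $\cl$ refer to the matroid of $F$. Define
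\[
\mu=\frac{(t+2)(t-1)}{2t},\qquad \kappa=\frac{t+2}{4},\qquad \delta=(\kappa-1)(t-\mu)-\kappa=\frac{t^3-5t^2-4}{8t}.
\]
The cubic vanishes at $\rho$ and has derivative at least 25 on $[5,\infty)$. Since $\rho+\varepsilon/2\le t<6$, we obtain
\begin{equation}\label{eq:const}
\delta\ge\frac{\varepsilon}{4}\ge50\eta,\qquad 1<\kappa\le2,\qquad \mu\le4,\qquad \kappa(t-1)\le10 .
\end{equation}

\subsubsection{Labels, weights and prices}
For $v\in[0,\infty]^{\M}$ and $u\ge0$, let $E_u=\{i\mid v_i\le u\}$. We call $v$ a \emph{labelling} if $E_1$ is spanning. A labelling determines the \emph{weight} of each machine and the \emph{price} of each small job by
\[
w_i=\min\{u\ge0\mid i\in\cl(E_u)\},\qquad \pi_j=p_j\sum_iy_{ij}w_i .
\]
Note that $w_i\le\min(v_i,1)$. We also define
\[
W=\sum_ix_iw_i,\qquad \Omega=\int_0^1\big(r(\M)-r(E_u)\big)\,du .
\]
A \emph{minimum base} is a base chosen by the matroid greedy algorithm in nondecreasing order of labels.

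\begin{lemma}\label{lem:label}
Every labelling has the following properties.
\begin{enumerate}
\item[(a)] $\Omega\le W$.
\item[(b)] If $v_i$ is lowered to a value $o$ with $0\le o<w_i$, then no weight increases, and $\Omega$ decreases by exactly $w_i-o$.
\item[(c)] If $S$ is a minimum base, then $S\subseteq E_1$ and $\Omega=v(S)$. Setting all labels outside $S$ to $\infty$ changes neither the weights nor $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $w_i>u$ exactly when $i\notin\cl(E_u)$. As $x$ covers $F$, Lemma \ref{lem:sat}(a) gives
\[
W=\int_0^1x\big(\M\setminus\cl(E_u)\big)\,du\ge\int_0^1\big(r(\M)-r(E_u)\big)\,du=\Omega .
\]
(b) The only change is that $i$ belongs to $E_u$ for all $u\ge o$. This increases $r(E_u)$ by one for $o\le u<w_i$ and leaves it unchanged for all other $u$.

(c) For every $u$, the set $S\cap E_u$ is a maximal independent subset of $E_u$. It therefore has the same rank and closure as $E_u$. In particular $S\subseteq E_1$, and $\Omega=\int_0^1|S\setminus E_u|\,du=v(S)$.
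\end{proof}

\begin{definition}
A \emph{state} consists of a base $S$, a labelling $v$ that is at most 1 on $S$ and infinite outside $S$, and disjoint bundles $B_k\subseteq\Gs(k)$ for $k\in S$. Every $k\in S$ must satisfy the following conditions.
\begin{enumerate}
\item[(S1)] Either $p(B_k)\ge1$, and $k$ is called \emph{served}, or $B_k=\emptyset$ and $v_k=1$.
\item[(S2)] $\pi(B_k)\le\mu v_k$.
\end{enumerate}
The \emph{potential} of the state is $\Phi=\Omega+W$.
\end{definition}

Any base, with all its labels equal to 1 and all its bundles empty, is a state with $\Phi\le3m$. On the other hand, if $\Phi<1$, then $v(S)=\Omega<1$, and every machine of $S$ is served by (S1). So it is enough to make the potential fall.

\subsubsection{One round of purchases}
Let $V$ be a set of small jobs with $p(V)\ge1$. Sort $V$ by nondecreasing $\pi_j/p_j$. The \emph{greedy bundle} of $V$ is the shortest prefix of size at least 1.

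\begin{lemma}\label{lem:greedy}
Let $V\subseteq\Js$ and $q\in[0,1]^V$, and suppose that $f=\sum_jp_jq_j$ lies in $[1,t]$. Then $V$ has a greedy bundle $X$, and
\[
\kappa(f-1)\,\frac{\pi(X)}{\mu}\le\sum_{j\in V}\pi_jq_j .
\]
\end{lemma}
\begin{proof}
The bundle exists because $p(V)\ge f\ge1$. Let $\ell$ be its last job, and put $\lambda=\pi_\ell/p_\ell$, $X'=X\setminus\{\ell\}$ and $a=\pi(X')$. Since $p(X')<1$ and $p_\ell<1$, we have $a\le\lambda$ and $\pi(X)\le a+\lambda$. The number $\pi_j-\lambda p_j$ is nonpositive on $X'$ and nonnegative on $V\setminus X'$. Hence
\[
\sum_j\pi_jq_j=\lambda f+\sum_j(\pi_j-\lambda p_j)q_j\ge\lambda f+a-\lambda p(X')\ge a+\lambda(f-1).
\]
As $\kappa/\mu=t/(2(t-1))$, it remains to show that
\[
a+\lambda(f-1)\ge\frac{t(f-1)}{2(t-1)}\,(a+\lambda).
\]
Both sides are affine in $f$. At $f=1$ the inequality reads $a\ge0$. At $f=t$ it reads $(t/2-1)(\lambda-a)\ge0$.
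\end{proof}

A \emph{round} transforms a state as follows.
\begin{enumerate}
\item Compute the prices $\pi$, and keep them fixed during the round. Let $U$ be the set of small jobs that lie in no bundle.
\item Visit every machine $i$ once, in any order. Let $\hat w_i$ be its weight under the labelling at the time of the visit. If $p(U\cap\Gamma(i))\ge1$, let $X_i$ be the greedy bundle of $U\cap\Gamma(i)$. If, in addition,
\[
\pi(X_i)/\mu<(1-\eta)\hat w_i,
\]
then $i$ \emph{buys} $X_i$: set $B_i=X_i$ and $v_i=\pi(X_i)/\mu$, and remove $X_i$ from $U$. A bundle previously held by $i$ is given up, but it is not added to $U$ in this round.
\item Replace $S$ by a minimum base of the current labelling. Every machine outside it gives up its bundle and gets the label $\infty$.
\end{enumerate}
Unprimed quantities will refer to the start of the round and primed quantities to its end.

\begin{lemma}\label{lem:state}
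A round produces a state, and $w'\le w$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:label}(b) and (c) give $w'\le w$, and hence $\pi'\le\pi$. The bundles stay disjoint because only jobs of $U$ are bought. A machine $k$ of the new base has a finite label. So either it bought a bundle in this round, or it was in $S$ and kept its label and bundle. In both cases (S1) holds, and $\pi'(B'_k)\le\pi(B'_k)\le\mu v'_k$.
\end{proof}

\subsubsection{The potential falls geometrically}
The next lemma is the heart of the rounding. By (S2), the bundles carry only a limited share of the total price. On a weighted average, machines therefore still see many free jobs in their fractional shares. The capacity constraints prevent these jobs from being expensive for all the machines at once.

\begin{lemma}\label{lem:drop}
$\Phi'\le(1-5\eta^2)\Phi$.
\end{lemma}
\begin{proof}
In this proof, $U$ denotes the set that remains at the end of Step 2. We bound $\pi(U)$ from two sides.

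The total price of the small jobs is $\sum_iw_i\sum_jp_jy_{ij}=tW$. By (S2) and Lemma \ref{lem:label}, the bundles held at the start of the round have total price at most $\mu\Omega\le\mu W$. A purchase by $i$ lowers $\Omega$ by
\[
\hat w_i-\pi(X_i)/\mu\ge\eta\hat w_i\ge\eta\,\pi(X_i)/\mu .
\]
So the bundles bought in the round have total price at most $\mu(\Omega-\Omega')/\eta$. It follows that
\begin{equation}\label{eq:free}
\pi(U)\ge(t-\mu)W-\frac{\mu}{\eta}(\Omega-\Omega').
\end{equation}

For the other side, all sums over $i$ range over the machines with $x_i>0$. For such a machine put
\[
q_{ij}=y_{ij}/x_i,\qquad f_i=\sum_{j\in U}p_jq_{ij}\in[0,t],\qquad o_i=(1-\eta)w'_i\in[0,w_i].
\]
By the definition of the prices,
\begin{equation}\label{eq:identity}
\sum_ix_iw_if_i=\pi(U).
\end{equation}
We claim that
\begin{equation}\label{eq:single}
\kappa(f_i-1)\,o_i\le\sum_{j\in U}\pi_jq_{ij}.
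\end{equation}
This is trivial if $f_i\le1$, so let $f_i>1$. All jobs of $U$ were still available when $i$ was visited, so $X_i$ was defined. If $i$ bought $X_i$, then $w'_i\le\pi(X_i)/\mu$. If it did not, then $(1-\eta)w'_i\le(1-\eta)\hat w_i\le\pi(X_i)/\mu$. In both cases $o_i\le\pi(X_i)/\mu$. Now apply Lemma \ref{lem:greedy} to the set of jobs that were available to $i$, with $q_j=q_{ij}$ for $j\in U$ and $q_j=0$ otherwise. This proves (\ref{eq:single}).

Multiply (\ref{eq:single}) by $x_i$ and sum over $i$. Using $\sum_iy_{ij}\le1$, then (\ref{eq:identity}), and then $\kappa(f_i-1)\le10$, we get
\begin{align*}
\pi(U)&\ge\kappa\sum_ix_i(f_i-1)o_i
=\kappa\big(\pi(U)-W\big)-\kappa\sum_ix_i(f_i-1)(w_i-o_i)\\
&\ge\kappa\big(\pi(U)-W\big)-10\big(W-(1-\eta)W'\big).
\end{align*}
Combining this with $W'\le W$, (\ref{eq:free}) and (\ref{eq:const}) gives
\[
10(W-W')+10\eta W\ge(\kappa-1)\pi(U)-\kappa W\ge\delta W-\frac4\eta(\Omega-\Omega').
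\]
We have $\delta\ge50\eta$, $10\le4/\eta$ and $\Phi\le2W$. Therefore
\[
\frac4\eta(\Phi-\Phi')\ge10(W-W')+\frac4\eta(\Omega-\Omega')\ge40\eta W\ge20\eta\,\Phi .\qedhere
\]
\end{proof}

\subsubsection{Efficient implementation of a round}
The weights $\hat w_i$ change during a round. We can track them in linear time because $F$ is a forest and the order of the visits is ours to choose.

\begin{lemma}\label{lem:impl}
A round can be performed with $O(N\log N)$ arithmetic operations and one minimum cost flow computation on $O(N)$ arcs.
\end{lemma}
\begin{proof}
For every ordered pair $(a,b)$ of adjacent vertices of $F$, define a \emph{message}
\[
\varphi(a,b)=
\begin{cases}
\min\big(v_a,\ \min_{c}\varphi(c,a)\big)&\text{if $a$ is a machine},\\
\max_{c}\varphi(c,a)&\text{if $a$ is a job}.
\end{cases}
\]
Here $c$ ranges over the neighbours of $a$ other than $b$. An empty minimum is $\infty$ and an empty maximum is 0. The message depends only on the labels in the component of $F-b$ that contains $a$. We claim that
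\begin{equation}\label{eq:message}
w_i=\min\Big(v_i,\ \min_{b\in N_F(\{i\})}\varphi(b,i)\Big).
\end{equation}

Call a vertex of a graph \emph{essential} if every maximum matching covers it. The root of a tree is essential exactly when some child is inessential in its own subtree. Indeed, this is exactly when the matching number of the tree exceeds the sum of the matching numbers of those subtrees.

Fix $u\ge0$, and let $F_u$ be $F$ with the machines of $E_u$ deleted. Induction from the leaves gives two statements. For a machine $a$, we have $\varphi(a,b)\le u$ exactly when $a\in E_u$ or $a$ is essential in $F_u-b$. For a job $a$, we have $\varphi(a,b)\le u$ exactly when $a$ is inessential in $F_u-b$. So the right side of (\ref{eq:message}) is at most $u$ exactly when $i\in E_u$ or $i$ is essential in $F_u$. By (\ref{eq:rank}), this is the condition $i\in\cl(E_u)$. This proves (\ref{eq:message}).

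Root each tree of $F$, and compute all messages from children to parents. At each vertex, also store the minimum (at a machine) or maximum (at a job) of these messages over every suffix of its list of children. Then visit the machines in depth first preorder.

On entering a vertex $a$, we know the current message from its parent. That message does not change while we are in the subtree of $a$. The stored messages from the children are still valid, since the subtree has not been touched. If $a$ is a machine, (\ref{eq:message}) now gives $\hat w_a$, and we perform its visit. Before descending to a child, we compute the message to that child in constant time. It is determined by the message from the parent, a running minimum or maximum over the finished children, the stored suffix value for the later children, and $v_a$ if $a$ is a machine. On leaving $a$, we recompute its message to the parent.

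This traversal takes $O(N)$ operations. The same traversal without purchases gives the weights needed in Step 1. The prices and all the greedy bundles take $O(N\log N)$ operations.

For Step 3, number the machines $1,\dots,m$ in nondecreasing order of labels. One minimum cost flow computation finds a matching of $F$ that maximises the sum of the numbers of the matched machines. These machines form a maximum weight base of the transversal matroid. Their complement is the minimum weight base of its dual, which is the base chosen by the greedy algorithm in this order.
\end{proof}

\subsection{Proving Theorem \ref{thm:main}}
We restate the theorem and combine the preceding lemmas.

\begin{theoremdup}
For every rational $\varepsilon\in(0,\frac12]$, the restricted Santa Claus problem with sizes in $\{1,\dots,P\}$ has a deterministic $(\rho+\varepsilon)$-approximation algorithm with running time $N^{1+o(1)}\big(\varepsilon^{-1}\log(2P)\big)^{O(1)}$. In particular, if $P\le N^{O(1)}$, then a $5.16$-approximate allocation can be found in time $N^{1+o(1)}$.
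\end{theoremdup}
\begin{proof}
Run a binary search on integers $T_0<T_1$, starting from $T_0=0$ and $T_1=nP+1$. A guess replaces $T_1$ if the procedure of Lemma \ref{lem:lp} reports that it exceeds $OPT$, and it replaces $T_0$ otherwise. The search ends with $OPT<T_1=T_0+1$, so $OPT\le T_0$. If $T_0=0$, then every allocation is optimal. Otherwise take $T=T_0$ and the fractional solution computed for it.

Apply Lemma \ref{lem:forest}. Start from a state with empty bundles, whose base is the set of machines missed by a maximum matching of $F$. Run $\lceil\eta^{-2}\ln(3m)\rceil$ rounds. By Lemmas \ref{lem:state} and \ref{lem:drop}, the result is a state with $\Phi<1$. So every machine of its base $S$ holds small jobs of scaled size at least 1. Since $S$ is a base, the other machines can be matched to big jobs. In the original units, every machine receives at least $T/\alpha\ge OPT/(\rho+\varepsilon)$.

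For the running time, put $\Lambda=\log(NP/\varepsilon)$. There are $O(\Lambda)$ guesses, and by Lemma \ref{lem:passes} each uses $O(\varepsilon^{-5}\Lambda^3)$ passes. The rounding uses $O(\varepsilon^{-2}\Lambda)$ rounds. Each pass and each round takes one flow computation on $O(N)$ arcs and $O(N\log N)$ arithmetic operations. The whole algorithm therefore makes $O(\varepsilon^{-5}\Lambda^4)$ flow computations.

It remains to bound the lengths of the numbers. The entries of $z$ are multiples of $1/D$, and those of $x$ are multiples of $1/((1-\eta)KD)$. After scaling, all flow instances thus have integer data with $O(\Lambda)$ bits. In every greedy minimiser $q$ of Section \ref{sec:lp}, the numbers $p_jq_j$ are multiples of $\alpha/T$. Hence the numbers $p_jy_{ij}$ have a common denominator with $O(\Lambda)$ bits. The unit prices and thresholds involve powers of $1+\eta$ with exponent $O(K)$. Each round lengthens a common denominator of the finite labels by $O(\Lambda)$ bits. So all numbers have $(\Lambda/\varepsilon)^{O(1)}$ bits, and Lemma \ref{lem:flow} gives the stated running time.

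The last assertion follows by taking $\varepsilon=1/200$.
\end{proof}

\section{Conclusion}
We have shown that the restricted Santa Claus problem with polynomially bounded integer sizes has a deterministic $5.16$-approximation algorithm that runs in almost-linear time. The constant comes only from the requirement $\delta>0$ in Lemma \ref{lem:drop}. Every other step loses at most a factor $1+O(\varepsilon)$. We leave open whether the ratio $4+\varepsilon$ can also be reached in almost-linear time.

\end{document}
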